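# Semi-Cyclic SGD Cannot Afford a Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much freedom there is in pluralistic averaging, the method by which Eichner et al. (2019) recover the i.i.d. rate for convex SGD on block-cyclic data. Their guarantee uses a constant step size and weights all $K$ cycles equally. We show that neither choice can be relaxed in the customary direction. Even with two blocks, discarding a fixed fraction of the cycles, or appreciably decaying the step size, forces error $\Omega(1/\sqrt K)$ however many samples a cycle contains, and this is tight. With many blocks and a constant step size, we determine the cost of every recency weighting up to logarithmic factors.

## 1. Introduction

SGD is rarely run with a fixed step size and a plain average of all its iterates. Step sizes are decayed, early iterates are discarded, and late ones get more weight. On i.i.d. data these habits are safe, with or without a projection (Shamir & Zhang, 2013; Orabona, 2020). The known penalties are logarithmic (Harvey et al., 2019; Kornowski & Shamir, 2026).

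In Federated Learning the data instead follow a daily cycle. Eichner et al. (2019) model this by $K$ days, each made of $m$ blocks of $n$ samples. They prove that a single model can have error $\Omega(1/K)$ however large $n$ is. They then remove this barrier by *pluralistic averaging*: run one SGD chain and average its iterates separately for each block. The error becomes $O(1/\sqrt{Kmn})$. Their theorem uses equal weights, but their experiments use the latest iterates, and those of Ding et al. (2020) use exponential weights. It is natural to expect that these changes again cost at most a logarithm.

We show that they can cost the entire benefit of having more than one sample per day. Block-cyclic SGD can be made to *rotate*, as gradient descent-ascent does in a bilinear game. Its loss is then far below that of the best single model on some days and far above it on others. Pluralistic averaging succeeds on such problems because the two cancel, and favoring recent days spoils the cancellation.

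Section 3 gives upper bounds, and Section 4 gives an explicit rotating example of realistic size. Section 5 shows that two blocks suffice for rotation. Section 6 derives the matching lower bounds.

## 2. Setup

We follow the model of Eichner et al. The loss $f(w,z)$ is convex and 1-Lipschitz in $w$. Block $i$ has distribution $\mathcal D_i$ and risk $F_i(w)=\mathbb E_{z\sim\mathcal D_i}f(w,z)$. Let $F=\frac1m\sum_iF_i$, and let $w_\star$ minimize $F$ over $\|w\|\le B$. A day consists of $n$ fresh samples from each of $\mathcal D_1,\dots,\mathcal D_m$ in turn. It has $M=mn$ steps, and $T=KM$.

Starting from $w_1=0$, a step $t$ on day $k$ performs their unprojected update
$$w_{t+1}=w_t-\eta_k\nabla f(w_t,z_t).$$
We allow any step sizes $\eta_1\ge\dots\ge\eta_K>0$ and any weights $0\le p_1\le\dots\le p_K$ summing to one. Let $v_{k,i}$ be the mean of the $n$ iterates of block $i$ on day $k$. The output and its risk are
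$$\hat w^i=\sum_kp_kv_{k,i},\qquad \mathbf F(\hat{\mathbf w})=\frac1m\sum_iF_i(\hat w^i).$$
Write $\mathcal E$ for the supremum of $\mathbb E\,\mathbf F(\hat{\mathbf w})-F(w_\star)$ over all problems. Theorem 3 of Eichner et al. gives $\mathcal E\le B\sqrt{2/T}$ when $\eta_k=B/\sqrt{2T}$ and $p_k=1/K$.

Put $\tau_k=M\eta_k$, $S_k=\tau_1+\dots+\tau_k$, $S=S_K$ and $H_K=\sum_{k\le K}1/k$. We measure the departure from their prescription by the **recency bias**
$$\beta=\sum_{k,l}p_k\frac{\tau_l}{S}\operatorname{sign}(k-l)=\sum_kp_k\frac{S_{k-1}+S_k-S}{S}.$$
By Chebyshev's sum inequality, $\beta\ge0$, with equality exactly when the step sizes and weights are both constant. The same inequality gives
$$\sum_kp_k\tau_k\le S/K.\tag{1}$$
Discarding the first $b$ days of a constant-step run gives $\beta=b/K$. Equal weights with $\eta_k\propto1/\sqrt k$, or with linear decay, give $\beta\to1/3$ as $K\to\infty$.

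Our lower bounds use *noiseless* problems, in which each $\mathcal D_i$ is a point mass. They have $F_i(0)=0$ and linear minorants $\ell_i\le F_i$, so that
$$\mathcal E\ge\sum_kp_k\frac1m\sum_i\ell_i(v_{k,i}).\tag{2}$$
These bounds hold for every choice of subgradients. They also hold if $v_{k,i}$ is any convex combination of the iterates of its block, such as the last one.

The simplest such problem is $F_i(x)=-\gamma x$ with $\gamma=\min\{1,B/(2S)\}$. Its iterates never pass $B/2$, while $w_\star=B$. Hence
$$\mathcal E\ge\min\{B/2,\;B^2/(4S)\}.\tag{3}$$

Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

## 3. Upper Bounds for Recency-Weighted Averaging

What can still be guaranteed when $\beta>0$? We apply the suffix argument of Shamir & Zhang (2013) one day at a time. Related epoch-wise bounds for a single model are due to Cai & Diakonikolas (2024) and Liu & Zhou (2024), and we take the linear decay from the latter.

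**Theorem 1.** *With a constant step size $\eta$,*
$$\mathcal E\le\frac{B^2}{2\eta T}+\frac\eta2+\beta\eta MH_K.$$
*With $\tau_k=BK^{-3/2}(K+1-k)$ and any non-decreasing weights, $\mathcal E\le4B/\sqrt K$.*

*Proof.* Let $A_k$ be the mean of $\mathbb EF_{i(t)}(w_t)-F(w_\star)$ over the steps of day $k$, where $i(t)$ is the active block. By Jensen's inequality it suffices to bound $\sum_kp_kA_k$. Define
$$U_k=\frac{\sum_{l\ge k}\tau_lA_l}{S-S_{k-1}}.$$
Since $p_k/\tau_k$ is non-decreasing, $\sum_kp_kA_k=\sum_{b=0}^{K-1}\alpha_bU_{b+1}$ for a probability vector $\alpha$. With a constant step size, $p$ is the $\alpha$-mixture of the uniform distributions on $\{b+1,\dots,K\}$, and $\beta=\sum_b\alpha_bb/K$.

For $u$ determined before step $t$ of day $k$, the usual SGD inequality reads
$$\eta_k\mathbb E[F_{i(t)}(w_t)-F_{i(t)}(u)]\le\tfrac12\mathbb E\big[\|w_t-u\|^2-\|w_{t+1}-u\|^2\big]+\tfrac12\eta_k^2.\tag{4}$$
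Summing with $u=w_\star$ gives $U_1\le B^2/(2S)+\eta_1/2$. Now let $u$ be the first iterate of day $k$, and sum from that day on. The Lipschitz property gives $\mathbb EF(u)-F(w_\star)\le A_k+(M-1)\eta_k/2$, so $U_k\le A_k+\tau_k/2$. Since $(S-S_k)U_{k+1}=(S-S_{k-1})U_k-\tau_kA_k$, we obtain
$$U_{k+1}\le U_k+\frac{\tau_k^2}{2(S-S_k)}.$$
With a constant step size, this yields
$$U_{b+1}-U_1\le\frac{\eta M}2\sum_{k\le b}\frac1{K-k}\le\eta MH_K\frac bK,$$
which proves the first claim. With linear decay, $U_1\le1.5B/\sqrt K$ and each increment is at most $2BK^{-3/2}$. ∎

The term $\beta\eta M$ charges for the distance SGD could travel in a whole day. It looks wasteful, because each model is tested on the very block it has been adapting to. The rest of the paper shows that it is needed.

## 4. A Rotating Example

We will design a continuous path and show that SGD follows it. Introduce a clock $\omega\in[0,S]$ on which each step lasts as long as its step size. Day $k$ occupies $[S_{k-1},S_k]$, and step $t$ begins at time $\omega_t$. Call $d$ an $\varepsilon$-subgradient of $F_i$ at $r$ if $F_i(y)\ge F_i(r)+\langle d,y-r\rangle-\varepsilon$ for all $y$. The next lemma is the standard monotonicity argument, as used for non-smooth SGD by Bassily et al. (2020).

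**Lemma 1.** *Consider a noiseless problem and a Lipschitz path $r$ with $\dot r=-d+\psi$ almost everywhere. Suppose $d(\omega)$ is an $\varepsilon(\omega)$-subgradient of the active loss at $r(\omega)$. Then for every $t$,*
$$\|w_t-r(\omega_t)\|\le\|r(0)\|+\Big(2\int\varepsilon\Big)^{1/2}+\Big(\frac2M\sum_k\tau_k^2\Big)^{1/2}+2\int\|\psi\|.$$

*Proof.* Let $w(\omega)$ interpolate the iterates linearly. During step $t$, the subgradient $-\dot w$ at $w_t$ is a $2(\omega-\omega_t)$-subgradient at $w(\omega)$. Adding the two subgradient inequalities gives
$$\frac{d}{d\omega}\|w-r\|^2\le2\varepsilon+4(\omega-\omega_t)+2\|\psi\|\,\|w-r\|.$$
Thus $D=\sup\|w-r\|$ satisfies
$$D^2\le\|r(0)\|^2+2\int\varepsilon+\frac2M\sum_k\tau_k^2+2D\int\|\psi\|,$$
and the claim follows. ∎

We identify $\mathbb C^d$ with $\mathbb R^{2d}$, so that $\langle x,y\rangle=\operatorname{Re}\sum_jx_j\bar y_j$. Write $\iota=\sqrt{-1}$ and $e(s)=\exp(2\pi\iota s)$.

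**Example.** Take the training size that Eichner et al. quote for Gboard, $K=4$ and $M=3\cdot10^5$. Use $m=24$ hourly blocks and their step size $\eta=B/\sqrt{2T}$. On $\mathbb C^2$ define
$$u_i=\big(\tfrac{\sqrt3}2,\ \tfrac12e(-i/24)\big),\qquad F_i(w)=\tfrac{\sqrt3}2\operatorname{dist}(w,\mathbb Cu_i)-\tfrac14\langle u_i,w\rangle.$$
These losses are 1-Lipschitz, since the gradients of the two terms are orthogonal. Averaging all four days has excess error at most $0.0013B$. *Averaging only the last two days has excess error more than $1.7B$.*

*Proof.* Let $r$ be the exact subgradient flow from $0$, and number the blocks of the run $j=1,\dots,96$. Put
$$\lambda=\tfrac34+\tfrac14e(1/24),\qquad\mu=\frac1{1-\lambda}=2+2\iota\cot\frac\pi{24}.$$
We claim that block $j$ ends at $\xi_ju_j$, where $\xi_j=\frac{\eta n}4\mu(1-\lambda^j)$.

The point $\xi_{j-1}u_{j-1}$ has coefficient $\lambda\xi_{j-1}$ along $u_j$. Since $|\mu|^2(1-|\lambda|^2)=3$, its orthogonal part has length at most $\frac{\sqrt3}2\eta n$. The flow removes that part within the block, while the coefficient grows at rate $1/4$. Hence $\xi_j=\lambda\xi_{j-1}+\eta n/4$, as claimed.

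Lemma 1 keeps SGD within $\eta\sqrt{2T}=B$ of $r$. With $\ell_i=-\frac14\langle u_i,\cdot\rangle$, every iterate of block $j$ therefore has $\ell_i(w_t)\ge-(\operatorname{Re}\xi_j+B)/4$. From $\mu\approx2+15.192\iota$ and $\lambda^{48}\approx-0.7344+0.0099\iota$,
$$\frac1{48}\sum_{j=49}^{96}\operatorname{Re}\big[\mu(1-\lambda^j)\big]=2-\frac{\operatorname{Re}[\mu(\mu-1)\lambda^{48}(1-\lambda^{48})]}{48}<-4.$$
As $\eta n>8B$, the right side of (2) is at least $(\eta n-B)/4>1.7B$. ∎

A closed loop of projections has turned the phase of the iterate while losing little of its length. This is the geometric phase of Pancharatnam (1956). Slowly turning subspaces also underlie the forgetting examples of Evron et al. (2022), and Baillon et al. (2012) showed that cycles of three or more projections minimize no universal objective.

Our question differs from those behind earlier lower bounds. Results for shuffled SGD, such as those of Koren et al. (2022), evaluate one model on the whole objective $F$. They do not bound $\mathbf F$, which can be smaller by order $\eta M$. Orabona & Pál (2018) showed that unconstrained mirror descent with decreasing steps can have linear regret, but their loss sequence is not periodic. Here the losses must repeat every day.

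## 5. Rotation with Two Blocks

Can two losses do the work of a long loop of projections? We place a continuum of small turns inside a single convex function, each exponentially weaker than the one before. An extra coordinate, which we call the flywheel, records the progress made and switches off the turns already completed. Below, $\theta$ is the rotation per day and $q$ is the rate of weakening. With many blocks no flywheel is needed, and we take $q=0$.

**Lemma 2.** *Let $m\ge2$, $\theta\in(0,\pi]$, $\gamma\in(0,\frac13]$, $q\ge0$ and $0<\tau\le\tau_1$. If $q=0$, assume $\tau_k=\tau$ for all $k$. Let $N$ be the number of days with $\tau_k\ge\tau$, and put*
$$R=\frac{\tau\exp(-q/m)}{11\sqrt\theta},\qquad a=\sqrt{\frac\theta{4\pi-\theta}}.$$
*There are a noiseless problem on $\mathbb R^6$ and a phase $s(\omega)$ with the following properties. The phase lies in $[k-1,k]$ on day $k\le N$, equals $N$ afterwards, and is $\omega/\tau$ if $q=0$. If*
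$$\xi(\omega)=\gamma\int_0^\omega\exp\big(\iota\theta(s(\omega)-s(\omega'))\big)\,d\omega'$$
*satisfies $|\xi|\le R$ throughout, then every iterate of block $i$ satisfies*
$$\ell_i(w_t)\ge-\gamma(1+a^2)\operatorname{Re}\xi(\omega_t)-C\gamma RE,\tag{5}$$
*where*
$$E=\frac1R\sqrt{\frac{\sum_k\tau_k^2}M}+\begin{cases}\sqrt{\dfrac{\theta K}m}+\dfrac{\sqrt\theta}m\Big(1+\dfrac{\gamma S}R\Big),&q=0,\\[3mm]\sqrt{\dfrac{\theta K}q}+\sqrt\theta\Big(1+\dfrac{\gamma S}R\Big)+\sqrt{\dfrac{\theta\exp(q/2)(S-S_N)}\tau},&q>0.\end{cases}$$

*Proof.* **The losses.** Set the flywheel radius to $Z=R\sqrt{\theta/\pi}$ if $q>0$, and to $Z=0$ if $q=0$. Define positions and velocities in $\mathbb C^3$, both 1-periodic in $s$:
$$P(s,\xi)=\big(\xi,\ ae(-2s)\xi,\ Ze(s)\big),$$
$$V(s,\xi)=\iota\big(\theta\xi,\ (\theta-4\pi)ae(-2s)\xi,\ 2\pi Ze(s)\big).$$
With $\Delta=s'-s$, the choice of $a$ gives
$$\langle V(s,\zeta),P(s',\xi)\rangle=\theta\operatorname{Re}\big[\iota\zeta\bar\xi(1-e(2\Delta))\big]+2\pi Z^2\sin2\pi\Delta.\tag{6}$$
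This vanishes at $\Delta=0$. For $|\zeta|,|\xi|\le R$ it also gives
$$-\langle V(s,\zeta),P(s',\xi)\rangle\le2\theta R^2|\sin2\pi\Delta|-2\pi Z^2\sin2\pi\Delta.\tag{7}$$

Let $I_i=[\frac{i-1}m,\frac im]$ and $\nu_i(s)=\exp(q(\frac im-s))/\tau$. Define $F_i=h_i+\ell_i$, where
$$h_i(w)=\max\Big\{0,\ \max_{s\in I_i,\,|\zeta|\le R}-\nu_i(s)\langle V(s,\zeta),w\rangle\Big\},$$
$$\ell_i(w)=-\gamma\langle u_i,w\rangle,\qquad u_i=(1,\ ae(-2i/m),\ 0).$$
Then $F_i$ is convex, $F_i\ge\ell_i$ and $F_i(0)=0$. Since $\|V\|^2\le8\pi\theta R^2$, the function $h_i$ is $\frac12$-Lipschitz. So is $\ell_i$, since $a^2\le\frac13$.

**The path.** In block $i$ of day $k\le N$, let $s-k+1$ cross $I_i$ at speed $\nu_i(s-k+1)$ and then wait at the right endpoint. The crossing takes time at most $\tau/m$, so it fits in the block. After day $N$, keep $s=N$.

Put $r=P(s,\xi)$. Since $\dot\xi=\iota\theta\dot s\xi+\gamma$, we have $\dot r=-d+\psi$ with
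$$d=-\dot sV(s,\xi)-\gamma u_i,\qquad\psi=\gamma a\big(0,\ e(-2s)-e(-2i/m),\ 0\big).$$
The linear function $-\dot s\langle V(s,\xi),\cdot\rangle$ is one of those defining $h_i$, and it vanishes at $r$ by (6). Hence $d$ is an $\varepsilon$-subgradient of $F_i$ at $r$, with $\varepsilon=h_i(r)$.

**The slack.** If $q=0$, then $|\Delta|\le1/m$ in (7), so $\int\varepsilon\le4\pi\theta R^2K/m$.

Now let $q>0$. Phases of $I_i$ that the path has passed have $0\le\Delta\le1/m\le1/2$, and there the right side of (7) is zero. In particular, $\varepsilon=0$ while the path waits on days $k\le N$. A phase at distance $x$ ahead of the path contributes at most
$$\dot s\exp(-qx)\cdot8\pi\theta R^2x\le10\theta R^2\dot s/q.$$
After day $N$, we use only that (7) is at most $4\theta R^2$. Altogether,
$$\int\varepsilon\le\frac{10\theta R^2K}q+\frac{4\theta R^2\exp(q/2)(S-S_N)}\tau.$$

Finally, $|e(-2s)-e(-2i/m)|$ is always at most $2$, and it is at most $4\pi/m$ when $q=0$. Together with $a\le\sqrt\theta$, this bounds both $\|\psi\|$ and the difference between $\langle u_i,r\rangle$ and $(1+a^2)\operatorname{Re}\xi$. That difference is at most $CRE$. Since $\|r(0)\|=Z$, Lemma 1 gives $\|w_t-r(\omega_t)\|\le CRE$, and (5) follows. ∎

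## 6. Lower Bounds for Recency-Weighted Averaging

It remains to choose a frequency $\theta$ that makes the loss high on the days the average favors. We begin with a constant step size, where we can match the dependence on $\beta$ in Theorem 1.

**Theorem 2.** *Consider a constant step size $\eta$ and non-decreasing weights with $\beta>0$. If $m\ge CKH_K^2/\beta^2$, then*
$$\mathcal E\ge c\,\beta\eta M/H_K.$$

*Proof.* Apply Lemma 2 with $q=0$, $\tau=\eta M$ and $\gamma=\theta R/(2\tau)=\sqrt\theta/22$. Then
$$\xi=\frac R{2\iota}\big(\exp(\iota\theta s)-1\big),\qquad\operatorname{Re}\xi=\frac R2\sin\theta s,\qquad\gamma R=\frac\tau{242}.$$
In particular $|\xi|\le R$. Also $\gamma S/R=\theta K/2$, so $E\le C\sqrt{K/m}$. Within a block, $\sin\theta s$ varies by at most $\pi/m$. Thus (2) and (5) give
$$\mathcal E\ge\frac\tau{242}\Big(\frac{1+a^2}2G(\theta)-C\sqrt{K/m}\Big),\qquad G(\theta)=-\sum_kp_k\int_{k-1}^k\sin\theta s\,ds.$$

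Let $\theta_j=2\pi j/K$ for $1\le j\le K/2$. We claim that
$$\sum_jG(\theta_j)/j\ge\beta/\pi.$$
Both sides are linear in $p$, so we may take $p$ uniform on $\{b+1,\dots,K\}$. With $x=b/K=\beta$, the left side is
$$\sum_j\frac{1-\cos2\pi jx}{2\pi j^2(1-x)}.$$
The case $b=0$ is immediate. Otherwise let $y=\min\{x,1-x\}\ge1/K$. At least $1/(4y)$ indices satisfy $j\le1/(2y)$, and each has $1-\cos2\pi jx\ge8j^2y^2$. The sum is therefore at least $y/(\pi(1-x))\ge x/\pi$.

Some $\theta_j$ thus has $G(\theta_j)\ge\beta/(\pi H_K)$. The assumption on $m$ absorbs the error term. ∎

In this range of $m$, the step size of Eichner et al. gives $\mathcal E=\tilde\Theta(\beta B\sqrt{mn/K})$, which *grows* with the amount of data per day. By (3) and Theorems 1 and 2, the best constant step size gives $\tilde\Theta(B\sqrt{\beta/K})$. Discarding only the first day therefore leaves error $\tilde\Theta(B/K)$, the very barrier that pluralism was introduced to remove.

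Could a small number of blocks, or a well-chosen decay, avoid this? Our main theorem rules out both once the bias is bounded away from zero.

**Theorem 3.** *For every $\beta_0\in(0,1)$ there are $c_0,C_0>0$ such that the following holds for all $m\ge2$, $K\ge C_0$ and $mn\ge C_0\log K$. For all non-increasing step sizes and non-decreasing weights with $\beta\ge\beta_0$,*
$$\mathcal E\ge c_0\max\Big\{\frac{mn}K\sum_k\eta_k,\ \frac B{\sqrt K}\Big\}.$$

The proof uses two lemmas, proved in Appendix A. The first handles schedules that spend most of their length early. The second finds the frequency.

**Lemma 3.** *Let $\Lambda=40000$, $m\ge2$ and $M\ge12$. If $S_k^2\ge\Lambda kS^2/K$ for some $k\ge1$, then $\mathcal E\ge S/K$.*

**Lemma 4.** *Let $0<\rho\le\frac18$ and $N\ge2\rho^{-4}$. Suppose $0\le\chi_u\le1/(N-u)$ for $0\le u<N$, and $\frac12+4\rho\le\sum_u\chi_u\le1$. Then some $\theta\in[\pi/N,\ 2\pi/(\rho^3N)]$ satisfies $\sum_u\chi_u\cos\theta u\le-\rho^4$.*

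*Proof of Theorem 3.* By (3), it suffices to bound $\mathcal E$ below by a multiple of $S/K$. By Lemma 3, we may assume $S_k^2<\Lambda kS^2/K$ for all $k\ge1$. Since $\tau_k\le S_k/k$, this implies
$$\sum_k\tau_k^2\le\Lambda H_KS^2/K.\tag{8}$$
It also implies $S_k\le S/2$ for $k=\lfloor K/(4\Lambda)\rfloor$. So at least $K/(4\Lambda)$ days have $\tau_k\ge S/(2K)$.

Put $\rho=\beta_0/16$ and $\Gamma=8\pi\Lambda\rho^{-3}$. We will fix $q>0$ and $0<\delta\le\beta_0/4$ at the end, as functions of $\beta_0$ alone.

**When to stop rotating.** Consider the disjoint intervals $[\delta^{j+1},\delta^j)\cdot S/(2K)$ for $0\le j<\lceil1/\delta\rceil$. One of them contains $\tau_k$ for at most $\delta K$ days. Let $\tau$ be its right endpoint, and let $N$ count the days with $\tau_k\ge\tau$. Then
$$N\ge\frac K{4\Lambda},\qquad\tau\ge\delta^{\lceil1/\delta\rceil}\frac S{2K},\qquad S-S_N\le2\delta\tau K\le\delta S.\tag{9}$$

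**The frequency.** Move the weight of all days after $N$ onto day $N$. The resulting weights $p'_1,\dots,p'_N$ are still non-decreasing. For $0\le u<N$, define
$$\chi_u=\frac1S\sum_{k=u+1}^Np'_k\tau_{k-u}.$$
Chebyshev's sum inequality gives $\chi_u\le1/(N-u)$. Moreover,
$$1\ge\sum_u\chi_u=\sum_{k\le N}p'_k\frac{S_k}S\ge\frac{1+\beta}2-\delta\ge\frac12+4\rho.$$
For large $K$, Lemma 4 supplies $\theta\in[\pi/N,\Gamma/K]$ with $\sum_u\chi_u\cos\theta u\le-\rho^4$.

**The loss.** Apply Lemma 2 with $\gamma=R/S$. Then $|\xi|\le R$ automatically, and $\gamma\le\frac13$ because $S\ge N\tau$ and $\theta\ge\pi/N$. On day $k$, with $k'=\min\{k,N\}$,
$$\Big|\xi(\omega)-\gamma\sum_{l\le k'}\tau_l\exp\big(\iota\theta(k'-l)\big)\Big|\le\gamma(\theta S+\tau_k+S-S_N).$$
The three errors come from rounding the phases, completing the current day, and dropping the days after $N$. Substituting into (5) and using (1), (2) and (9), we get
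$$\mathcal E\ge\frac{R^2}S\Big(\rho^4-C\big(E+\theta+K^{-1}+\delta\big)\Big).\tag{10}$$

By (9), $R^2\ge\tau^2K\exp(-q)/(121\Gamma)\ge c_1S^2/K$, where $c_1$ depends only on $\beta_0,q,\delta$. By (8) and (9),
$$E\le\sqrt{\frac\Gamma q}+\sqrt{2\Gamma\delta\exp(q/2)}+2\sqrt{\frac\Gamma K}+\sqrt{\frac{\Lambda H_K}{c_1M}}.$$
Choose $q$ large, then $\delta$ small, then $C_0$ large, so that the subtracted term in (10) is at most $\rho^4/2$. This gives $\mathcal E\ge\frac12\rho^4c_1S/K$. ∎

Theorem 1 attains $4B/\sqrt K$ for all weights, including last-day weights, which have $\beta\ge1-1/K$. The best error over all schemes with $\beta\ge\beta_0$ is therefore $\Theta(B/\sqrt K)$. This is what i.i.d. SGD achieves with one sample per day.

The theorem also applies when the averaging rule is left untouched. Equal weights with the horizon-free step sizes $\eta_k=B/\sqrt{Mk}$ have error $\Omega(B\sqrt{mn/K})$, already for two blocks.

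## 7. Summary

The i.i.d. rate of pluralistic averaging depends on a cancellation across the whole run. Burn-in, recency weighting and step-size decay can each destroy it, on noiseless problems in at most six dimensions.

The analysis also points to two safe ways of modifying the method. One is to weight days in proportion to their step sizes, so that (4) telescopes. The other is to project onto the ball of radius $B$. Summing (4) by parts, as in Zinkevich (2003), then gives
$$\mathcal E\le\frac{2B^2p_K}{\tau_K}+\frac12\sum_kp_k\eta_k.$$
This is $O(B/\sqrt T)$ for averaging over the last half with $\eta=B/\sqrt{2T}$, and for the horizon-free schedule above. Projection makes no difference to the theorem of Eichner et al., but for these variants it changes the error by a factor of order $mn$.

We have not determined the cost of a very small bias when $m$ is small. Theorem 2 needs many blocks, and the constants in our proof of Theorem 3 are doubly exponential in a power of $1/\beta_0$. It would be interesting to know how long a burn-in two blocks can tolerate.

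## A. Deferred Proofs from Section 6

*Proof of Lemma 3.* Let $k_0$ satisfy the hypothesis, so that $k_0\le K/\Lambda$. Put
$$\kappa=1/\sqrt{k_0},\qquad X_0=\kappa S_{k_0}/48,\qquad\gamma=X_0/(2S).$$
Let $\sigma_i$ be $1$ on the first $\lfloor m/2\rfloor$ blocks, which we call the morning. Let it be $-1$ on the last $\lfloor m/2\rfloor$ blocks and $0$ on any middle block. Define the 1-Lipschitz losses
$$F_i(x,y)=\ell_i(x,y)+\tfrac14\max\{0,\ |y|-\kappa x\},\qquad\ell_i(x,y)=\tfrac12\sigma_iy+\gamma x.$$
The maximum term can only increase $x$. Let $X$ be its total contribution during the first $k_0$ days, so that $x\le X$ on those days.

Each morning step of a day $k\le k_0$ decreases $y$ by at least $\eta_k/4$. The steps of that morning with $|y|\le\kappa X$ therefore have total duration at most $\eta_k+8\kappa X$. Every other morning step adds $\kappa\eta_k/4$ to $X$. The morning lasts at least $\tau_k/3$, and $\eta_k\le\tau_k/12$. Hence
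$$X\ge\frac\kappa4\Big(\frac{S_{k_0}}4-8\kappa Xk_0\Big),$$
which rearranges to $X\ge X_0$.

The linear term decreases $x$ by $\gamma S=X_0/2$ over the whole run. So $x\ge-X_0/2$ always, and $x\ge X_0/2$ after day $k_0$. The first $k_0$ days have total weight at most $k_0/K\le1/4$. The terms $\gamma x$ therefore contribute at least
$$\frac{\gamma X_0}4=\frac{X_0^2}{8S}\ge\frac{\Lambda S}{18432K}\ge\frac{2S}K$$
to (2). During day $k$, the coordinate $y$ varies by at most $\tau_k$, and $\sum_i\sigma_i=0$. The remaining terms thus contribute at least $-\sum_kp_k\tau_k\ge-S/K$. ∎

The last lemma is a quantitative form of the classical bound on the integral of a compactly supported positive definite function (Boas & Kac, 1945).

*Proof of Lemma 4.* Let $J=\lceil\rho^{-3}\rceil$ and $L=N+\lceil\rho N\rceil$. Then $J+1\le\rho N$, so $L+J\le(1+2\rho)N$. Consider the Fejér kernel
$$\Phi(x)=1+2\sum_{j=1}^{J-1}\Big(1-\frac jJ\Big)\cos2\pi jx=\frac{\sin^2\pi Jx}{J\sin^2\pi x}.$$
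It is even and non-negative, with $\Phi(0)=J$ and $\sum_{u=0}^{L-1}\Phi(u/L)=L$. Hence
$$\sum_{u\le\rho N}\chi_u\Phi(u/L)\le\frac{L+J}{2(1-\rho)N}\le\frac12+2\rho.$$
For $\rho N<u<N$, the point $u/L$ is at distance at least $\rho/2$ from the integers. There $\Phi(u/L)\le1/(J\rho^2)\le\rho$. So $\sum_u\chi_u\Phi(u/L)\le\frac12+3\rho$.

Subtracting $\sum_u\chi_u\ge\frac12+4\rho$ gives
$$\sum_{j=1}^{J-1}2\Big(1-\frac jJ\Big)\sum_u\chi_u\cos\frac{2\pi ju}L\le-\rho.$$
The coefficients $2(1-j/J)$ sum to $J-1\le\rho^{-3}$, so one inner sum is at most $-\rho^4$. Its frequency $\theta=2\pi j/L$ lies in the stated range. ∎
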